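# Robust Halfspace Learning over Arbitrary Log-Concave Mixtures, without a Margin and without Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient learners for halfspaces on corrupted data have needed either a single well-behaved marginal, or a mixture with bounded parameters and a margin. We remove both requirements. Let the marginal be any mixture of $K$ log-concave distributions on $\mathbb R^d$, with no condition on weights, means or covariances, and let an adversary replace an $\eta$-fraction of the sample. We give a learner with error $O(\mathrm{opt}+\eta)+\varepsilon$ that runs in time $\mathrm{poly}(d,K,1/\varepsilon)$. The constant is absolute and the sum-of-squares degree is fixed. For every fixed $\varepsilon$, a second learner has error $\mathrm{opt}+2\eta+\varepsilon$ in time $\mathrm{poly}(d,K)$.

Neither learner recovers the mixture, a task with statistical-query complexity $d^{\Omega(K)}$. Both rest on a *guessing principle*: a reweighting of the sample can be made to behave like a single component by $O(\log K)$ updates, each of which can be guessed with constant probability.

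## 1 Introduction

We want to learn a halfspace from a sample in which an adversary has replaced an $\eta$-fraction of the examples. Error is measured on the clean distribution and compared with $\mathrm{opt}$, the error of the best halfspace. For arbitrary marginals, no efficient algorithm achieves a constant multiple of $\mathrm{opt}$ under standard hardness assumptions (Daniely 2016; Tiegel 2023). The question is which marginals make this possible.

Two answers are known. For a *single* log-concave marginal, polynomial regression gives error $\mathrm{opt}+\varepsilon$ in polynomial time for fixed $\varepsilon$ (Kalai et al. 2008). A constant factor is attainable in fully polynomial time (Awasthi et al. 2017; Zheng 2026). For *mixtures*, Talwar (2020) and Shen (2025) assume bounded means and covariances, and a hard margin that grows with the accuracy sought.

Li (2026) studies the second line. That paper bounds the sum-of-squares (SoS) degree that one-shot certificates need as the margin shrinks, and asks whether iterative methods escape the bound. It also shows that error $\eta/(2(1-\eta))$ is unavoidable on log-concave mixtures when $K$ may grow, even with a margin. We know of no efficient learner that comes within a constant of this floor on general mixtures, even with Gaussian components.

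The difficulty is one of scale. Along the target direction, the components can have arbitrarily different spreads. A few wide components then dominate every moment, and the adversary can corrupt exactly those. Clustering first is no remedy, because learning a Gaussian mixture takes $d^{\Omega(K)}$ statistical queries (Diakonikolas et al. 2017). We show that both guarantees for a single log-concave marginal nevertheless hold for every mixture.

**A constant factor in fully polynomial time.** Theorem 4.1 gives error $C(\mathrm{opt}+\eta)+\varepsilon$ in time $\mathrm{poly}(d,K,1/\varepsilon)$. The constant $C$ does not depend on $K$, so Li's floor is met up to an absolute factor.

**Optimal error at fixed accuracy.** Theorem 4.2 gives error $\mathrm{opt}+2\eta+\varepsilon$ in time $(dK)^{f(\varepsilon)}$. The term $2\eta$ is the best possible for deterministic hypotheses (Bshouty et al. 2002).

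**Contributions.**

- A guessing principle that replaces clustering (Section 3).
- The two learners (Theorems 4.1 and 4.2).
- A tester-learner for all such mixtures, and a multiclass learner (Corollaries 4.3 and 4.4).
- A reduction showing that sublinear dependence on $K$ would solve the distribution-free problem (Proposition 4.5).

| Work | Marginal | Noise | Error | Time |
|---|---|---|---|---|
| Shen 2025 | bounded mixture, hard margin | malicious | $\varepsilon$ | polynomial |
| Kalai et al. 2008 | one log-concave | labels | $\mathrm{opt}+\varepsilon$ | $d^{f(\varepsilon)}$ |
| Diakonikolas et al. 2018a | one Gaussian | nasty | $O(\eta)+\varepsilon$ | polynomial |
| Diakonikolas, Kane and Ma 2026 | one log-concave | labels | $\tilde O(\mathrm{opt})+\varepsilon$ | polynomial |
| Zheng 2026 | one log-concave | labels | $O(\mathrm{opt})+\varepsilon$ | polynomial |
| **Theorem 4.1** | **any mixture** | labels, nasty | $O(\mathrm{opt}+\eta)+\varepsilon$ | polynomial |
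| **Theorem 4.2** | **any mixture** | labels, nasty | $\mathrm{opt}+2\eta+\varepsilon$ | $(dK)^{f(\varepsilon)}$ |

### 1.1 Technical overview

**(a) Guess the updates.** A component $\nu$ of weight $1/K$ has relative entropy at most $\log K$ from the sample. A bounded function that distinguishes $\nu$ from the current weighting yields an update that lowers this entropy by a constant. The learner cannot tell whether a function distinguishes, but it can guess $O(\log K)$ times.

**(b) A failed certificate is a guessable test.** Suppose SoS cannot bound the moments of the current weighting. Then a constant fraction of the weight is heavy along some pseudo-direction. If $\nu$ is light there, the heavy points distinguish the two. If $\nu$ is heavy there, its own certificate forces its moments to differ from those of the weighting, and a random projection detects the difference.

**(c) The labels supply a real direction.** Boosting produces arbitrary subsets of a component, and these need not have good certificates. We partition the component into convex pieces in which the subset is well spread, and track a piece and its subset together. When no weak hypothesis exists, a convex program on the labels either proves that the data are noisy or returns an actual direction to test.

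**Scope.** The hypotheses are not halfspaces. The exponent in Theorem 4.1 is a large constant, and $f$ in Theorem 4.2 comes from a compactness argument. Under their margin assumptions, Talwar and Shen reach error far below $\eta$, so their guarantees are incomparable with ours.

### 1.2 Related work

The closest results are those of Zheng (2026) and of Diakonikolas, Kane and Ma (2026) for one log-concave marginal. Zheng's learner is proper and also uses fourth-moment certificates. Klivans et al. (2025) reach $2\eta+\varepsilon$ for a known marginal. Blais et al. (2010) treat mixtures of a constant number of product distributions.

Several ingredients are borrowed. Filtering is from Diakonikolas et al. (2016), and branching filters from list-decodable estimation (Diakonikolas et al. 2018b). Describing an unknown distribution by a few multiplicative updates appears in Aaronson (2005) and Hardt and Rothblum (2010). The outer loop is smooth boosting (Servedio 2003). Moment certificates are from Barak et al. (2012) and Kothari and Steinhardt (2017), and we rely on Storozhenko (2026) for their dimension-free log-concave form. Like that paper, we use stochastic localization to obtain SoS bounds (Lemma 4.8).

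## 2 Preliminaries

**Notation.** We append a coordinate $1$ to each instance, so a halfspace is $\mathrm{sign}(w\cdot x)$, with $\mathrm{sign}(0)=1$. A *weighting* is a nonnegative vector $p$ indexed by the sample. Write
$$p[f]=\sum_ip_if(x_i,y_i),\qquad |p|=p[1],\qquad \|w\|_p^2=p[(w\cdot x)^2],$$
and define $\|w\|_G$ in the same way for a distribution $G$. Products of weightings with functions are pointwise, and $\mu$ is the uniform weighting $1/n$.

The map $\mathrm{clip}$ truncates to $[-1,1]$, so $|\mathrm{clip}(t)-t|\le t^2$. We use the Paley–Zygmund inequality in this form: if $X\ge0$, $\mathbb EX\ge\beta>0$ and $\mathbb EX^2\le A\beta^2$, then $\Pr[X\ge\beta/2]\ge1/(4A)$.

**Noise model.** The clean distribution $\mathcal D$ has arbitrary labels in $\{\pm1\}$ and marginal $\sum_{j\le K}\pi_jG_j$. Each $G_j$ has a log-concave density on some affine subspace, and point masses are allowed. The adversary sees $n$ independent *original* examples and replaces at most $\eta n$ of them. This is nasty noise, which includes malicious noise. The learner knows $K$ but not $\eta$.

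**Sums of squares.** Write $f\preceq g$ if $g-f$ is a sum of squares of polynomials in $w$. We use three rules.

- Nonnegative univariate polynomials, binary forms and quadratic forms are sums of squares.
- If $0\preceq f\preceq g$, then $f^a\preceq g^a$.
- If $z\succeq0$ is random, then $(\mathbb Ez)^a\preceq\mathbb Ez^a$. Indeed, $z^a-u^a-au^{a-1}(z-u)$ is $(z-u)^2$ times a polynomial in $u,z$ with nonnegative coefficients, and we may take $u=\mathbb Ez$.

A *pseudo-expectation* of degree $2k$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ that is nonnegative on squares. It comes with a linear map $\iota$ into Euclidean space with $\langle\iota f,\iota g\rangle=\tilde{\mathbb E}[fg]$ for $\deg f,\deg g\le k$. It is *on the $p$-sphere* if $w$ ranges over the span of the support of $p$, $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}$ vanishes on multiples of $\|w\|_p^2-1$.

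**Computation.** We count real arithmetic operations, comparisons, square roots and Gaussian samples. Convex programs are solved approximately, after whitening.

### 2.1 Auxiliary results

**Fact 2.1** (Carbery and Wright 2001). There is an absolute $C_1$ such that every log-concave $G$ satisfies $G(|w\cdot x|<t\|w\|_G)\le C_1t$.

**Fact 2.2** (Storozhenko 2026, Theorem 1.3). There is an absolute $C$ such that $\mathbb E(w\cdot z)^m\preceq(Cm)^m|w|^m$ for every isotropic log-concave $z$ and every even $m$.

Any log-concave vector is an affine image of an isotropic one, and $(s+t)^{2a}\preceq4^a(s^{2a}+t^{2a})$. Hence every log-concave $G$ satisfies
$$\mathbb E_G(w\cdot x)^{2a}\preceq(C_2a)^{2a}\|w\|_G^{2a}\tag{1}$$
with $C_2\ge1$ absolute. Put $C_0=(2C_2)^4$.

**Fact 2.3** (Goldberg and Jerrum 1995). Classifiers computed from $k$ real parameters by $t$ arithmetic operations and comparisons form a class of VC dimension $O(kt)$.

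The remaining facts are used only for Theorem 4.2.

**Fact 2.4** (Eldan 2013). For log-concave $G$ there is a continuous martingale $(G_t)_{t\ge0}$ of log-concave distributions with $G_0=G$. Its means $m_t$ and covariances $\Sigma_t$ satisfy, on the affine hull of $G$,
$$dG_t(x)=\langle\Sigma_t^{-1/2}(x-m_t),dB_t\rangle G_t(x),\qquad\mathbb E\Sigma_t=e^{-t}\Sigma_0,$$
where $B$ is a Brownian motion.

**Fact 2.5** (Carleman and Nussbaum; see Schmüdgen 2017). Let $\Lambda$ be a linear functional on $\mathbb R[u,z]$ that is nonnegative on $s^2,us^2,zs^2,uzs^2$ for every polynomial $s$. Suppose $\Lambda(u^a),\Lambda(z^a)\le(Ca)^{2a}$ for all $a\ge1$. Then $\Lambda$ is integration against a unique measure on $[0,\infty)^2$. The same holds in one variable. By uniqueness, if $\Lambda_1$, $\Lambda_2$ and $\Lambda_1-\Lambda_2$ are all of this kind, then $\Lambda_2\le\Lambda_1$ as measures.

**Fact 2.6** (Bernstein; see Lubinsky 2007). For bounded continuous $f$ on $\mathbb R$ and $c,\theta>0$, some polynomial $P$ satisfies $|f(t)-P(t)|\le\theta\cosh(ct)$ for all $t$.

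## 3 The guessing principle

### 3.1 Updates can be guessed

A *test* is a function $h$ from instances to $[-1,1]$. A *walk* maintains one or two probability weightings, each with a fixed *target* that it does not know. In each round it either halts or produces a *menu* of at most five tests, possibly random, each assigned to one weighting.

The *advantage* of $h$ for a weighting $p$ with target $\nu$ is $|\nu[h]-p[h]|$. A menu is *$\theta$-effective* if one of its tests has expected advantage at least $\theta$. The walk picks a test and a sign uniformly, multiplies the assigned weighting by $1\pm\gamma h$ with $\gamma=\theta/4$, and renormalizes.

**Proposition 3.1** (Guessing principle). *Let $\theta\le1$ and $N\ge2$. Suppose each target is at most $N$ times its initial weighting, and every menu is $\theta$-effective. Then the walk halts within $m=\lfloor2\gamma^{-2}\ln N\rfloor+1$ rounds with probability at least $(\theta/40)^m=N^{-O_\theta(1)}$.*

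*Proof.* An advantage is at most $2$, so the effective test has advantage at least $\theta/2$ with probability at least $\theta/4$. Thus with probability at least $\theta/40$ the walk uses a signed test with $\nu[h]-p[h]\ge\theta/2$. In that case $\mathrm{KL}(\nu\|p)$ falls by
$$\nu[\ln(1+\gamma h)]-\ln(1+\gamma p[h])\ge\gamma\theta/2-\gamma^2=\gamma^2.$$
The sum of the divergences starts at no more than $2\ln N$ and is nonnegative. So this cannot happen in all of $m$ consecutive rounds. ∎

We cut off every walk after $m$ rounds and put $M=2^m=N^{O_\theta(1)}$. Each current weighting equals the initial one times an explicit function of $x$ with values in $[0,M]$.

### 3.2 A difference of means can be guessed

**Lemma 3.2.** *Let $A\ge1$, $0<\zeta\le1$ and $\theta=\zeta^2/(1000A^2)$. Let $p,\nu$ be probability weightings, and let $\bar p\le p$ satisfy $|p-\bar p|\le\theta$. Let $v$ be a vector-valued function with*
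$$\bar p[|v|^2]\le1,\qquad\nu[|v|^2]\le A|\nu[v]|^2,\qquad|\nu[v]-\bar p[v]|\ge\zeta.$$
*Put $\tau=\zeta/(200A^2)$ and let $g$ be a standard Gaussian vector. Then the menu consisting of $\mathbf 1[|v|^2\ge16A]$ and $\mathrm{clip}(\tau\langle g,v\rangle)$ is $\theta$-effective.*

*Proof.* Suppose $|\nu[v]|^2\ge64A$. By Paley–Zygmund the first test has $\nu$-mean at least $1/(4A)$. Its $p$-mean is at most $\theta+1/(16A)\le1/(8A)$.

Otherwise $\nu[|v|^2]\le64A^2$. Since $\tau\zeta=5\theta$, the second test has expected advantage at least
$$\sqrt{2/\pi}\,\tau\zeta-\tau^2(64A^2+1)-\theta\ge\theta.\qquad∎$$

### 3.3 A certificate or a menu

The *filter* with budget $\delta<1$ starts from a probability weighting $p_0=p$. At step $t$ an oracle either accepts $p_t$, or returns a polynomial $Q_t\ge0$ with $p_t[Q_t]>0$. In the second case, rescale $Q_t$ by the largest factor that keeps $Q_t\le1$ on the support of $p_t$ and keeps $|p_t|-p_t[Q_t]\ge1-\delta$. Then set $p_{t+1}=p_t(1-Q_t)$.

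The filter is *exhausted*, and stops, when the mass reaches $1-\delta$. Each step exhausts it or zeroes a weight, so there are at most $n$ steps. Let $\bar p$ be the last weighting and $Q=\sum_tQ_t$.

**Lemma 3.3.** *We have $p(1-Q)_+\le\bar p$ and*
$$\bar p[Q]\le\sum_tp_t[Q_t]=|p-\bar p|\le p[Q\wedge1]\le2\delta.$$

*Proof.* Where $Q<1$ we have $\prod_t(1-Q_t)\ge1-Q$. This gives the first claim, and with it $|p-\bar p|\le p[Q\wedge1]$. Next, $\bar p\le p_t$, and step $t$ removes mass $p_t[Q_t]$. Finally, $p[Q\wedge1]\le|p-\bar p|+\bar p[Q]\le2\delta$. ∎

**Proposition 3.4.** *For even $k\ge2$ and $A\ge1$ there is $L=L(k,A)$, with $L(2,A)=64A$, such that the following holds for every $\delta\le1/(16000A^3)$. Given a probability weighting $p$, one can compute in time $\mathrm{poly}(n,d^k)$ one of two outputs.*

1. *A pair $\bar p,Q$ as in Lemma 3.3, with $\deg Q\le2k$, such that $\tilde{\mathbb E}\,\bar p[(w\cdot x)^{2k}]\le L$ for every pseudo-expectation of degree $2k+2$ on the $\bar p$-sphere.*
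2. *A menu that is $\delta/2$-effective for every target with $\nu[(w\cdot x)^{2k}]\preceq A\|w\|_\nu^{2k}$.*

*Proof.* There is $C'=C'(k,A)$ with
$$s^kt^k\preceq\tfrac1{64A}(s^{2k}t^2+s^2t^{2k})+C's^2t^2.\tag{2}$$
For $k=2$ take $C'=1$. For larger $k$, divide by $s^2t^2$, use $2(st)^{k-2}\preceq s^{2k-4}+t^{2k-4}$, and apply the univariate rule. Put $L=64AC'$.

Run the filter. Its oracle maximizes $V=\tilde{\mathbb E}\,p_t[(w\cdot x)^{2k}]$ over the $p_t$-sphere to within a factor of two. This is a well-conditioned semidefinite program: after whitening, the uniform measure on the sphere attains a $d^{-O(k)}$ fraction of the size of the objective.

If $V<L/2$, the oracle accepts, which gives output 1. Otherwise it returns $Q_t(x)=\tilde{\mathbb E}(w\cdot x)^{2k}$. Summing (2) over pairs of sample points gives
$$\tilde{\mathbb E}\big(p_t[(w\cdot x)^k]^2\big)\le\frac V{32A}+C'\le\frac{p_t[Q_t]}{16A}.\tag{3}$$

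Suppose the filter is exhausted. Rescale each pseudo-expectation along with its $Q_t$, let $\iota_t$ be its map, and define
$$v(x)=\delta^{-1/2}\big(\iota_t((w\cdot x)^k)\big)_t.$$
Then $|v|^2=Q/\delta$, so $\bar p[|v|^2]\le1$. By (3) and $\bar p\le p_t$, we have $|\bar p[v]|^2\le1/(16A)$. Since $\|w\|_\nu^{2k}\preceq\nu[(w\cdot x)^k]^2$, the hypothesis on $\nu$ gives $\nu[|v|^2]\le A|\nu[v]|^2$.

If $|\nu[v]|^2\le1/(2A)$, then $\nu[Q]\le\delta/2$, while $p[Q\wedge1]\ge\delta$. Otherwise Lemma 3.2 applies with $\zeta=1/(4\sqrt A)$. So $Q\wedge1$ and the two tests of that lemma form the menu. ∎

Every test here is a simple function of one polynomial of degree at most $2k$. Its description length does not grow with $n$.

## 4 Consequences: two learners and their limits

Full proofs of the two theorems are in Appendix A.

### 4.1 A constant factor

**Theorem 4.1.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Let the marginal of $\mathcal D$ be a mixture of $K$ log-concave distributions. From an $\eta$-corrupted sample of size $\mathrm{poly}(d,K,1/\varepsilon)$, the algorithm outputs in polynomial time an efficiently evaluable classifier. With probability at least $1-\varepsilon$, its error on $\mathcal D$ is at most $C(\mathrm{opt}+\eta)+\varepsilon$.*

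The algorithm uses $N$ and $\kappa$ from Lemmas 4.6 and 4.7 below. Let $\phi(z)=\min\{1,(1-z)_+\}$ and $\alpha=\varepsilon\kappa/M$.

> **Algorithm 1.** Start with $r=\mu$ and $F=0$, and repeat:
>
> 1. Put $b=r\,\phi(yF)$. Stop if $|b|<\varepsilon$.
> 2. Starting from $p=r/|r|$ and $q=b/|b|$, run the walk whose rounds are given by Lemma 4.7. Try $\mathrm{poly}(N)$ times, and stop if no run halts.
> 3. On *advance*, write $\bar q=M\psi\,b/|b|$, where $\psi$ is the explicit $[0,1]$-valued function built from the tests and from $W$. Add $\alpha\,\psi(x)\,\mathrm{clip}(\hat w\cdot x)$ to $F$.
> 4. On *discard*, subtract $\frac{\varepsilon}{2M}(\bar p+\bar q)$ from $r$.
>
> Return $\mathrm{sign}\,F$.

*Proof sketch.* An advance is a boosting step. A discard removes weight on which every halfspace errs at a constant rate, so discards remove $O(\mathrm{opt}+\eta+\varepsilon)$ in total. Targets exist until $|b|$ is of that order too. ∎

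### 4.2 Optimal error

**Theorem 4.2.** *In the same setting, for every fixed $\varepsilon>0$ there is an algorithm with time and sample size $\mathrm{poly}(d,K)$ that achieves error at most $\mathrm{opt}+2\eta+\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof sketch.* A walk finds a weighting under which every halfspace is close to a low-degree polynomial. We run polynomial regression there, remove that weight, and repeat. ∎

### 4.3 Testing, many classes, and the dependence on $K$

The next corollary gives a universal tester-learner in the sense of Gollakota et al. (2023).

**Corollary 4.3.** *Given uncorrupted examples from an arbitrary $\mathcal D$, a $\mathrm{poly}(d,K,1/\varepsilon)$-time algorithm either rejects or outputs a classifier. Except with probability $\varepsilon$, any output has error $O(\mathrm{opt})+\varepsilon$, and the algorithm does not reject if the marginal is a mixture of $K$ log-concave distributions.*

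The proof is at the end of Appendix A.4.

**Corollary 4.4.** *Let the clean labels come from a linear classifier with $k$ classes, with ties broken by index. Under any mixture of $K$ log-concave distributions, error $O(k\eta)+\varepsilon$ is achievable in time $\mathrm{poly}(d,K,k,1/\varepsilon)$.*

*Proof.* For classes $a<b$, map an example to $((x,0),+1)$ if its label is $a$, to $((x,0),-1)$ if its label is $b$, and to $((0,1),+1)$ otherwise. Classes are convex, so the clean image is a linearly separable mixture of at most $2K+1$ log-concave distributions. Apply Theorem 4.1 to each pair with accuracy $\varepsilon/k^2$, and predict a class that wins all its comparisons, if there is one. A replaced example affects at most $2k$ pairs, so the errors sum to $O(k\eta)+\varepsilon$. ∎

**Proposition 4.5.** *Suppose that, for $\eta=0$, error $C\,\mathrm{opt}+\varepsilon$ is achievable on these mixtures in time $K^{1-c}\mathrm{poly}(d/\varepsilon)$ for some $c>0$. Then error $C\,\mathrm{opt}+O(\varepsilon)$ is achievable in polynomial time under every marginal.*

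*Proof.* Choose $K=\mathrm{poly}(d/\varepsilon)$ so that the running time is at most $\varepsilon K$, and draw $K$ examples. Their empirical distribution is a mixture of $K$ point masses, with optimum at most $\mathrm{opt}+\varepsilon$ with high probability. Run the learner on it. The examples it never sees are independent of its output, so by Hoeffding's inequality its true error exceeds its empirical error by $O(\varepsilon)$. ∎

### 4.4 Supporting lemmas

**Lemma 4.6** (Targets exist). *There are an absolute $A$ and $N=\mathrm{poly}(K/\varepsilon)$ such that the following holds with probability $1-\varepsilon$ over a large enough polynomial-size original sample. Take any $\eta$-corruption and any weightings $b\le r\le\mu$ with*
$$|b|\ge\max\{\varepsilon,\ 32(1-|r|+\eta)\}.$$
*Then there are probability weightings $\nu\le Nr$ and $\sigma\le Nb$ with*

- *(T1) $\nu[(w\cdot x)^4]\preceq A\|w\|_\nu^4$;*
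- *(T2) $\sigma\big(\|w\|_\nu/A\le|w\cdot x|\le A\|w\|_\nu\big)\ge1-2^{-8}$ for every $w$.*

**Lemma 4.7** (One round). *There are absolute $\kappa,\theta>0$ such that, given any probability weightings $p,q$, one can compute one of the following in polynomial time.*

- ***Advance:*** *a quadratic $W\ge0$ and a vector $\hat w$ such that $\bar q=q(1-W)_+$ satisfies $\bar q[y\,\mathrm{clip}(\hat w\cdot x)]\ge\kappa$.*
- ***Discard:*** *weightings $\bar p\le p$ and $\bar q\le q$ with $|\bar p+\bar q|\ge1$, such that $(\bar p+\bar q)(y\,w\cdot x\le0)\ge\kappa$ for every $w$.*
- *A menu that is $\theta$-effective whenever the targets $\nu$ of $p$ and $\sigma$ of $q$ satisfy (T1) and (T2).*

For the last lemma, fix $A_1\ge1$. A *triple of order $k$* consists of a log-concave $G$, a quadratic form $u$ with $u/A_1\le\|w\|_G^2\le A_1u$, and a pseudo-expectation of degree at least $2k$ with $\tilde{\mathbb E}1=1$.

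**Lemma 4.8** (Approximating the sign). *For all $A_1$ and $\varepsilon$ there are an even $k$ and univariate polynomials $P,\Delta$ of degree at most $k$, with $|\mathrm{sign}-P|\le\Delta$, such that the following holds. For every $B$ there is $\zeta>0$ such that every triple of order $k$ with $\tilde{\mathbb E}u^k\le B$ and $\tilde{\mathbb E}(u-1)^2\le\zeta$ satisfies $\tilde{\mathbb E}\,\mathbb E_G\Delta(w\cdot x)\le\varepsilon$.*

## 5 Discussion

### 5.1 Context and comparisons

Li's barriers concern one-shot certificates for the mass of a band. Algorithm 1 is iterative and certifies only fourth moments, so it is consistent with them. It shows that the optimal rate $\Theta(\eta)$ on log-concave mixtures needs neither a margin nor a growing degree.

Three features of Theorem 4.1 appear to be necessary.

- Sublinear dependence on $K$ would, by Proposition 4.5, contradict the distribution-free hardness results.
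- A proper learner would solve an NP-hard problem on point masses (Guruswami and Raghavendra 2009).
- Error $\mathrm{opt}+\varepsilon$ in fully polynomial time is hard under lattice assumptions, even for one Gaussian (Tiegel 2023).

### 5.2 Open problems

- **The exponent in Theorem 4.2.** Can $f(\varepsilon)$ be made polynomial in $1/\varepsilon$?
- **The dependence on $K$.** Is near-linear time in $K$ possible?
- **Curved boundaries.** Lemma 4.6 uses the convexity of bands. Does Theorem 4.1 extend to polynomial threshold functions?

### 5.3 Conclusion

A mixture of polynomially many log-concave distributions can be hard to learn while halfspaces over it remain easy to learn robustly. The learner needs only a weighting that passes the same certificates as a component, and such a weighting can be guessed.

## Appendix A: Deferred proofs

### A.1 The original sample

Let $I(j,\mathcal P)$ be the set of original examples that come from component $j$ and lie in $\mathcal P$.

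**Lemma A.1.** *Fix an integer $k\ge2$, a nonnegative polynomial $\Delta$ of degree at most $2k$, and $\xi_1>0$. For $n\ge\mathrm{poly}(d,K,N,J,1/\varepsilon)$, the following holds with probability $1-\varepsilon$. Let $\mathcal P$ be any intersection of at most $2J$ open or closed halfspaces such that $I=I(j,\mathcal P)$ has $\mu(I)\ge1/N$. Let $\rho$ be uniform on $I$, and let $G$ be $G_j$ conditioned on $\mathcal P$. Then*
$$\rho(|w\cdot x|<t\|w\|_G)\le2C_1t+\xi_1\quad\text{for all }w,t,\tag{4}$$
$$\rho[(w\cdot x)^{2a}]\preceq3(C_2a)^{2a}\|w\|_G^{2a}\quad\text{for }1\le a\le k,\tag{5}$$
$$\rho[\Delta(w\cdot x)]\preceq2\,\mathbb E_G\Delta(w\cdot x)+\xi_1(1+\|w\|_G^{2k}).\tag{6}$$

*Proof.* For each $j$, use coordinates on the linear span of the support of $G_j$ in which $\|w\|_{G_j}=|w|$. By (1), monomials $f$ of degree at most $2k$ have bounded second moment.

Intersections of $2J+2$ halfspaces induce at most $(n+1)^{(d+1)(2J+2)}$ subsets of the sample. Symmetrization and Massart's finite-class bound give
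$$\mathbb E\sup_{\mathcal P}\Big|\frac1n\sum_{i\in I(j,\mathcal P)}f(x_i)-\pi_j\,\mathbb E_{G_j}[f\mathbf 1_{\mathcal P}]\Big|=O_k\Big(\sqrt{dJ\ln n/n}\Big).$$
By Markov's inequality and a union bound over $j$ and $f$, all these deviations are below any prescribed inverse polynomial.

In particular, $\pi_jG_j(\mathcal P)$ is within a factor of two of $\mu(I)$. The distribution $G$ is log-concave, so Fact 2.1 gives (4). Applying Fact 2.1 to $G_j$, with $G_j(\mathcal P)\ge1/(2N)$, gives $|w|^2\le32C_1^2N^2\|w\|_G^2$.

A form of degree $2a$ with coefficients at most $\beta$ in absolute value is $\preceq\beta(d+1)^{O(a)}|w|^{2a}$. For a polynomial of degree at most $2k$, the same holds with $1+|w|^{2k}$ on the right. These bounds absorb the sampling errors, which gives (6) and, with (1), also (5). ∎

Suppose a probability weighting satisfies $\nu\le\rho/\beta$, and $\xi_1\le\beta/4$. Use (4) with $t=\beta/(8C_1)$, and (5). For constants $A_1(\beta)$ and $A(\beta,k)$, they give
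$$\|w\|_\nu^2/A_1\le\|w\|_G^2\le A_1\|w\|_\nu^2,\qquad\nu[(w\cdot x)^{2a}]\preceq A\|w\|_\nu^{2a}\quad(a\le k).\tag{7}$$

### A.2 Proof of Lemma 4.6

Let $r',b'$ be $r,b$ with the replaced examples given weight zero. These are weightings of the original sample. Put $\ell=\mu-r'$. The hypothesis gives $|b'|\ge\varepsilon/2$ and $|\ell|\le|b'|/16$.

A *band* is a set $\{x:w\cdot x\in\mathcal I\}$, where $\mathcal I$ is an interval, possibly unbounded. For a set $I$ with $b'(I)>0$, let $\rho_I$ be uniform on $I$ and let $\sigma_I$ be $b'$ conditioned on $I$. Put $\xi=e^{-2048}$. Call $I$ *balanced* if every band with $\rho_I$-mass at most $\xi$ has $\sigma_I$-mass at most $2^{-10}$.

Start with the $K$ components as roots. Split every unbalanced set into a violating band and its two sides, stopping at depth $J=\lceil4\ln(2/\varepsilon)\rceil$. Consider
$$\Psi=\sum_{\text{leaves }I}\frac{b'(I)}{|b'|}\ln\frac{b'(I)}{\mu(I)}.$$
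Always $\Psi\le0$, and initially $\Psi\ge\ln|b'|\ge\ln(\varepsilon/2)$ by the log-sum inequality.

Splitting $I$ raises $\Psi$ by $b'(I)/|b'|$ times the relative entropy between $\sigma_I$ and $\rho_I$ on the three parts. That entropy is at least $2^{-10}\ln(1/\xi)-\ln2\ge1$. So a leaf $I$ drawn with probability $b'(I)/|b'|$ has expected depth at most $\ln(2/\varepsilon)$.

Put $N=8K3^J/\varepsilon$. For this random leaf:

- It has depth $J$ with probability at most $1/4$.
- It has $b'(I)<1/N$ with probability at most $1/4$, since there are at most $K3^J$ leaves.
- It has $\ell(I)>b'(I)/2$ with probability at most $1/8$, since $\mathbb E[\ell(I)/b'(I)]\le1/16$.

Fix a leaf that avoids all three events. It is balanced, and it has the form $I(j,\mathcal P)$ with at most $2J$ halfspaces. Let $\sigma=\sigma_I$, and let $\nu$ be $r'$ conditioned on $I$. Then $\sigma\le Nb$ and $\nu\le Nr$. Also $r'(I)\ge\mu(I)/2$, so $\nu\le2\rho_I$.

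Apply Lemma A.1 with $k=2$ and $\xi_1=\xi/2$. Then (7) gives (T1). For a large enough absolute $A$, (4), (5) and (7) show that each of the bands
$$|w\cdot x|<\|w\|_\nu/A,\qquad w\cdot x>A\|w\|_\nu,\qquad w\cdot x<-A\|w\|_\nu$$
has $\rho_I$-mass at most $\xi$. Since $I$ is balanced, (T2) follows. ∎

### A.3 Proof of Lemma 4.7

Set
$$\delta=\frac1{16000A^3},\quad c=\frac1{16\sqrt A},\quad\Gamma=512A^3,\quad\lambda=\frac c{96A},\quad\kappa=\frac{\lambda^2}{4\Gamma},\quad\theta=\frac\delta2.$$

*Step 1: certify $p$.* Apply Proposition 3.4 with $k=2$. If it returns a menu, return that menu. Otherwise write $\|w\|=\|w\|_{\bar p}$. We have $\bar p[(w\cdot x)^4]\le64A\|w\|^4$, so Hölder's inequality gives
$$\bar p[|w\cdot x|]\ge2c\|w\|\quad\text{for all }w.\tag{8}$$

*Step 2: bound $q$ by $p$.* Filter $q$ with budget $1/16$. The oracle returns $(w\cdot x)^2$ whenever some $w$ has $\|w\|_{q_t}^2>\Gamma\|w\|^2$. Let $W=\sum_t(w_t\cdot x)^2$ be the sum of the rescaled squares.

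Suppose the filter is exhausted. Then $q[W\wedge1]\ge1/16$ and $\bar p[W]\le1/(16\Gamma)$. Return the tests $W\wedge1$ for $q$ and $\mathbf 1[W\ge1/(512A^2)]$ for $p$. There are two cases.

If $\nu[W]\le1/(256A^2)$, let $w=\sum_tg_tw_t$ with independent standard Gaussians $g_t$. Then $w\cdot x$ has variance $W(x)$, so $W\wedge1\le4\,\mathbb E[(w\cdot x)^2\wedge1]$. By (T2),
$$\sigma[W\wedge1]\le4\big(2^{-8}+A^2\nu[W]\big)\le1/32.$$
So the first test has advantage at least $1/32$.

If $\nu[W]>1/(256A^2)$, note that (T1) and Minkowski's inequality give $\nu[W^2]\le A\nu[W]^2$. The second test then has $\nu$-mean at least $1/(4A)$. Its $p$-mean is at most $\delta+32A^2/\Gamma\le1/(8A)$.

Now suppose the filter accepts, and put $\bar q=q(1-W)_+$. By Lemma 3.3,
$$|\bar q|\ge7/8,\qquad\|w\|_{\bar q}^2\le\Gamma\|w\|^2\quad\text{for all }w.$$

*Step 3: use the labels.* Maximize $\bar q[y\,w\cdot x]$ over $\|w\|\le1$. If the maximum is at least $\lambda$, let $\hat w$ be $\lambda/(2\Gamma)$ times the maximizer. Then
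$$\bar q[y\,\mathrm{clip}(\hat w\cdot x)]\ge\frac{\lambda^2}{2\Gamma}-\frac{\lambda^2}{4\Gamma}=\kappa,$$
and we return *advance*.

Otherwise, solve the following convex program to additive accuracy $\lambda$:
$$\min\big\{\bar q[|w\cdot x|]:\ \|w\|\le1,\ \bar p[y\,w\cdot x]\ge c\big\}.\tag{9}$$
If it is infeasible, or the value found exceeds $3\lambda$, return *discard*.

To justify this, suppose some $w$ has $(\bar p+\bar q)(y\,w\cdot x\le0)<\kappa$. Then $\|w\|>0$, so we may take $\|w\|=1$. By (8) and Cauchy–Schwarz,
$$\bar p[y\,w\cdot x]\ge2c-2\sqrt\kappa\ge c,\qquad\bar q[|w\cdot x|]\le\bar q[y\,w\cdot x]+2\sqrt{\kappa\Gamma}\le2\lambda.$$
So (9) is feasible with value at most $2\lambda$, a contradiction.

*Step 4: a real direction.* In the remaining case we have $w$ with
$$\|w\|\le1,\qquad\bar p[|w\cdot x|]\ge c,\qquad\bar q[|w\cdot x|]\le3\lambda.$$
Return the tests $\mathrm{clip}(c|w\cdot x|/2)$ for $p$ and $\mathbf 1[|w\cdot x|\ge c/(4A)]$ for $q$.

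If $\|w\|_\nu\le c/4$, the first test has $\nu$-mean at most $c^2/8$ and $p$-mean at least $c^2/2-c^2/4$. Otherwise, by (T2), the second test has $\sigma$-mean at least $1-2^{-8}$. Its $q$-mean is at most $1/8+12A\lambda/c=1/4$.

Every advantage obtained above is at least $\theta$. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.3

Let $R=1-|r|$ be the discarded mass, and let $\widehat{\mathrm{opt}}=\min_w\mu(y\,w\cdot x\le0)$ on the observed sample. Fix a near-optimal halfspace, and shift its threshold slightly so that it misses every sample point. With high probability this shows
$$\widehat{\mathrm{opt}}\le\mathrm{opt}+\eta+2\varepsilon.$$

*Discards.* Since $|r|\ge|b|\ge\varepsilon$, both $\bar p$ and $\bar q$ are at most $Mr/\varepsilon$. So $r$ stays nonnegative. Each discard removes mass between $\varepsilon/(2M)$ and $\varepsilon/M$, of which at least $\kappa\varepsilon/(2M)$ lies on the mistakes of any given $w$. Hence there are at most $2M/\varepsilon$ discards, and
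$$R\le(2/\kappa)\,\widehat{\mathrm{opt}}.\tag{10}$$

*Advances.* Let $\Phi(z)=\int_z^\infty\phi$. The potential $r[\Phi(yF)]$ starts at $1/2$, is nonnegative, and does not increase under discards. In an advance, the function $h=\psi\,\mathrm{clip}(\hat w\cdot x)$ has $|h|\le1$ and $b[yh]\ge|b|\kappa/M\ge\alpha$. Since $\phi$ is $1$-Lipschitz, the potential falls by at least $\alpha^2/2$. So there are at most $\alpha^{-2}$ advances.

*Stopping.* Whenever the hypothesis of Lemma 4.6 holds, every menu is effective. By Proposition 3.1, one of the $\mathrm{poly}(N)$ runs then halts, except with exponentially small probability. So with high probability the algorithm stops with
$$|b|\le32(R+\eta)+\varepsilon.\tag{11}$$
Every misclassified example has $\phi(yF)=1$. The error on the observed sample is therefore at most $R+|b|$, and the error on the original sample is at most $R+|b|+\eta$.

*Generalization.* The function $F$ has at most $\alpha^{-2}$ terms, each built from $O(\log N)$ quadratic polynomials. By Fact 2.3, the possible outputs have VC dimension $\mathrm{poly}(d,N)$, independently of $n$. For polynomial $n$, uniform convergence on the original sample bounds the true error by $R+|b|+\eta+\varepsilon$. Combining this with (10) and (11), and rescaling $\varepsilon$, proves the theorem.

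For Corollary 4.3, accept exactly when $|b|\le32R+\varepsilon$ at the end. Soundness uses only (10) and uniform convergence, which hold for every $\mathcal D$. Completeness is (11) with $\eta=0$. ∎

### A.5 Proof of Lemma 4.8

Call a sequence of triples *admissible* if its orders tend to infinity and $\tilde{\mathbb E}u^a\to1$ for every $a$. By (1) and Fact 2.5, along a subsequence the numbers $\tilde{\mathbb E}\,\mathbb E_G(w\cdot x)^{2a}$ converge to the moments of a unique law $Y\ge0$.

Let $\mathcal Y$ be the set of such laws. By (1), they all satisfy $\mathbb E\cosh(c\sqrt Y)\le2$ for some $c=c(A_1)>0$. A diagonal argument then shows that $\mathcal Y$ is weakly compact.

*Step 1: localize.* We first show that no $Y\in\mathcal Y$ has an atom at zero. For each triple, run the process of Fact 2.4 and put $u_t=\mathbb E_{G_t}(w\cdot x)^2$. This is a martingale whose quadratic variation has rate
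$$b_t=\big|\mathbb E_{G_t}[(w\cdot x)^2\,\Sigma_t^{-1/2}(x-m_t)]\big|^2.$$
The coordinates of $\Sigma_t^{-1/2}(x-m_t)$ are orthonormal under $G_t$. The gap in Bessel's inequality is the mean of a square, so with (1) we get
$$0\preceq b_t\preceq\mathbb E_{G_t}(w\cdot x)^4\preceq C_0u_t^2.\tag{12}$$
Also $\mathbb Eu_t^a\preceq\mathbb E_G(w\cdot x)^{2a}$.

Pass to a further subsequence so that, for every integer $T\ge0$, the following functionals of polynomials $\varphi$ converge:
$$\tilde{\mathbb E}\,\mathbb E\,\mathbb E_{G_T}\varphi\big(u_T,(w\cdot x)^2\big),\qquad\int_0^T\tilde{\mathbb E}\,\mathbb E\varphi(u_t)\,dt,\qquad\int_0^T\tilde{\mathbb E}\,\mathbb E[b_t\varphi(u_t)]\,dt.$$
By Fact 2.5, the limits are a joint law $(U_T,Y)$ and finite measures $\Lambda_T,\Lambda'_T$. The comparison clause of that fact and (12) give
$$\mathbb E[Y\mid U_T]=U_T,\qquad\mathbb E[Y^2\mid U_T]\le C_0U_T^2,\qquad d\Lambda'_T(z)\le C_0z^2\,d\Lambda_T(z).\tag{13}$$
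It also gives $U_0\ge1/A_1$, because $u_0\succeq u/A_1$ and $\tilde{\mathbb E}(u-1)^2\to0$.

*Step 2: $U_T>0$ almost surely.* For polynomials $\varphi$, Itô's formula passes to the limit:
$$\mathbb E\varphi(U_T)-\mathbb E\varphi(U_0)=\tfrac12\int\varphi''\,d\Lambda'_T.$$
Each measure here integrates $e^{c'\sqrt z}$ for some $c'>0$. Thus for $\varphi(z)=\cos(s\sqrt z)$, both sides are analytic in $s$ on a strip around the real axis. They agree near $s=0$ by termwise integration, and hence for all real $s$. Averaging over $s\sim\mathcal N(0,2\lambda)$ gives the identity for $\varphi(z)=e^{-\lambda z}$. Therefore
$$\mathbb Ee^{-\lambda U_T}\le e^{-\lambda/A_1}+\frac{C_0}2\int(\lambda z)^2e^{-\lambda z}\,d\Lambda_T(z).$$
By dominated convergence the right side tends to $0$ as $\lambda\to\infty$.

*Step 3: $Y>0$ almost surely.* Let $X,X'$ be copies of $w\cdot x$ drawn independently from $G_T$. Then
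$$\mathbb E(Y-U_T)^2=\tfrac12\lim\tilde{\mathbb E}\,\mathbb E[(X-X')^2(X+X')^2].$$
We have $\mathbb E(X-X')^2\preceq2e^{-T}\|w\|_G^2$. By (1), $\lim\tilde{\mathbb E}\,\mathbb E[(X-X')^2(X+X')^4]$ is bounded independently of $T$. Cauchy–Schwarz gives $\mathbb E(Y-U_T)^2=O(e^{-T/2})$.

By (13), Paley–Zygmund and Markov's inequality,
$$\Pr[U_T/2\le Y\le8C_0U_T\mid U_T]\ge1/(8C_0).$$
With Step 2, this gives $\Pr[U_T\le\beta]\le8C_0\Pr[0<Y\le8C_0\beta]$ for every $\beta>0$. Letting $T\to\infty$ bounds $\Pr[Y=0]$ by the right side. Letting $\beta\to0$ shows that $\Pr[Y=0]=0$.

*Step 4: the polynomials.* By compactness, some $\beta>0$ has $\Pr[\sqrt Y\le\beta]\le\varepsilon/4$ throughout $\mathcal Y$. Let $f(t)=\mathrm{clip}(t/\beta)$ and $\chi=|\mathrm{sign}-f|=(1-|t|/\beta)_+$.

By Fact 2.6, choose a polynomial $P$ and an even polynomial $P'$ with
$$|f-P|,\ |\chi-P'|\le(\varepsilon/48)\cosh(ct).$$
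Both errors grow only polynomially, so a long enough Taylor polynomial $S$ of $(\varepsilon/24)\cosh(ct)$ still bounds them. Put $\Delta=P'+2S$, which is even. Then $|\mathrm{sign}-P|\le\Delta\le\chi+3S$, and so $\mathbb E\Delta(\sqrt Y)\le\varepsilon/2$ on $\mathcal Y$.

Suppose that no $k$ works. Then for each large even $k$ there is $B_k$ with counterexamples for arbitrarily small $\zeta$. For $a\le k/2$, Cauchy–Schwarz gives
$$|\tilde{\mathbb E}u^a-1|^2\le\zeta\,\tilde{\mathbb E}(1+u+\dots+u^{a-1})^2=O_k\big(\zeta(1+B_k)\big).$$
So the counterexamples can be chosen to form an admissible sequence. A limit law of that sequence has $\mathbb E\Delta(\sqrt Y)\ge\varepsilon$, a contradiction. ∎

### A.6 Proof of Theorem 4.2

Choose the following constants in order. All depend only on $\varepsilon$.

1. Take $A_1$ from (7) with $\beta=\varepsilon$.
2. Take $P,\Delta,k$ from Lemma 4.8 with accuracy $\varepsilon^2/4$.
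3. Take $A$ from (7), and $L=L(k,A)$ from Proposition 3.4.
4. Take $\zeta\le1$ from Lemma 4.8 with $B=4L$.
5. Take $\xi_1\le\varepsilon/4$ with $\xi_1(1+4LA_1^k)\le\varepsilon^2/2$.
6. Take $\delta$ small enough for Proposition 3.4 and for both uses of Lemma 3.2 below.

The algorithm maintains a residual weighting $b\le\mu$, initially $\mu$. Suppose its unreplaced part $b'$ has mass at least $2\varepsilon$. Then the set $I_j$ of original examples from some component satisfies
$$b'(I_j)\ge\varepsilon\mu(I_j)+\varepsilon/K.$$
Let $\nu$ be $b'$ conditioned on $I_j$. Then $\nu\le(K/\varepsilon)b$ and $\nu\le\rho/\varepsilon$, where $\rho$ is uniform on $I_j$. So (6) and (7) apply. This $\nu$ is the target of a walk started at $b/|b|$.

*One round.* Apply Proposition 3.4, and use its menu if it returns one. Otherwise maximize $\tilde{\mathbb E}\,\bar p[\Delta(w\cdot x)]$ to within $\varepsilon$, over pseudo-expectations of degree $2k+2$ on the $\bar p$-sphere. If the value found is at most $2\varepsilon$, halt. In that case
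$$\bar p[\Delta(w\cdot x)]\le3\varepsilon\quad\text{whenever }\|w\|_{\bar p}=1.\tag{14}$$

Otherwise put $u=\|w\|_\nu^2$. The menu consists of the five tests arising in the following cases.

- **$\tilde{\mathbb E}u^k>4L$.** Let $v=\iota((w\cdot x)^k)/\sqrt L$. Then $\bar p[|v|^2]\le1$ and $|\nu[v]|>2$. With (7), Lemma 3.2 applies.
- **$\tilde{\mathbb E}(u-1)^2>\zeta$.** Let $v=\iota((w\cdot x)^2)/\sqrt{L+1}$. Then $\bar p[|v|^2]\le1$ and $|\nu[v]-\bar p[v]|^2>\zeta/(L+1)$. With (7), Lemma 3.2 applies again.
- **Neither holds.** Let $H(x)=\tilde{\mathbb E}\Delta(w\cdot x)\ge0$. Lemma 4.8 and (6) give $\nu[H]\le\varepsilon$. On the other hand $\bar p[H]>2\varepsilon$, and $\bar p[H^2]\le\tilde{\mathbb E}\,\bar p[\Delta(w\cdot x)^2]\le L'$ for a constant $L'$. So $\mathrm{clip}(\varepsilon H/(2L'))$ has advantage at least $\varepsilon^2/(4L')$.

By Proposition 3.1, one of $\mathrm{poly}(K)$ runs halts with high probability.

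*Regression.* When a run halts, write $p(1-Q)_+=M\psi b/|b|$, where $\psi$ is explicit and $[0,1]$-valued. Then $|b\psi|\ge|b|/(2M)$ and $b\psi\le2|b\psi|\,\bar p$.

Fit a polynomial of degree $k$ to the labels in $L_1(b\psi)$, and threshold it optimally to get a classifier $h$. A uniformly random threshold in $[-1,1]$ has error at most half the $L_1$ loss (Kalai et al. 2008). Hence (14) gives, for every $w$ that misses all sample points,
$$(b\psi)(h\ne y)\le(b\psi)\big(\mathrm{sign}(w\cdot x)\ne y\big)+O(\varepsilon)|b\psi|.\tag{15}$$

Replace $b$ by $b(1-\psi)$, and repeat until $|b|<\varepsilon$ or no run halts. There are at most $2M/\varepsilon$ iterations. With high probability, the final $b$ has unreplaced mass below $2\varepsilon$.

*The classifier.* For $s\in[0,1]$, let $\hat h_s(x)=h_t(x)$ for the first $t$ with $\prod_{i\le t}(1-\psi_i(x))<s$, and let it be $+1$ if there is no such $t$. For uniform $s$, each example is assigned to iteration $t$ in proportion to its weight in $b_t\psi_t$.

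Let $E$ consist of the replaced examples and the mistakes of a near-optimal halfspace. With high probability, $\mu(E)\le\mathrm{opt}+\eta+2\varepsilon$. The final $b$ has mass at most $b(E)+2\varepsilon$. Adding this to the sum of (15) over all iterations, the observed error of $\hat h_s$ is at most $\mu(E)+O(\varepsilon)$ on average over $s$.

Output the best $\hat h_s$. Its error on the original sample is at most $\mathrm{opt}+2\eta+O(\varepsilon)$. By Fact 2.3 the possible outputs have VC dimension $\mathrm{poly}(d,K)$, so the same bound holds on $\mathcal D$. Rescaling $\varepsilon$ completes the proof. ∎
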